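# Consequences of Near-Optimal Size for Systems of Wide Gates and Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, for several classes of components with unboundedly many inputs, how large a characterization of diagnoses in decomposable negation normal form (DNNF) must be. Darwiche (1998) computes such a characterization, the *consequence*, at a cost exponential in the clusters of a jointree. Every component must lie in a cluster together with all of its inputs. We give a construction that has his bound as a special case and drops this requirement for gates and for components with few clauses.

Given a tree decomposition of width $k$ of the $n$-node system structure itself, we obtain consequences of size $O(n\lambda^k)$ regardless of fan-in. For gates whose faulty behavior is unconstrained, $\lambda=5$ for and/or-gates, $\lambda=8$ if parity gates are added, and $\lambda=(t+1)^2+1$ for thresholds up to a fixed $t$. For arbitrary components with at most a fixed number $s$ of clauses, $\lambda=3^s+1$, with an added term linear in the number of assumables. We prove unconditionally that each bound is optimal in the worst case up to a factor polynomial in $k$, even if only the minimum-cardinality diagnoses are to be represented. For ordinary Boolean circuits of treewidth $k$, the same results lower the published DNNF bound from $O(n9^k)$ to $O(n4^k)$ and show that the base 4 is optimal.

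## 1. Introduction

This paper concerns the relation between the topology of a system and the size of a sentence that characterizes its diagnoses. The basic result is Theorem 11 of Darwiche (1998). Given a jointree $\mathcal T$, an observation of the atoms $\mathbf E$, and a table of consequences for each component, it produces a consequence in DNNF in time and space

$$O\Big(\sum_{\mathcal C\in\mathcal T}|\mathcal C|\,2^{|\mathcal C\setminus\mathbf E|}\Big).\tag{1}$$

The difficulty with (1) is that a jointree must place all ports of a component in one cluster. The bound is therefore exponential in the fan-in, even when the system structure is a tree. Darwiche points this out and recommends replacing wide gates by cascades. This changes the structure, and his theorem does not say what the resulting cost is in terms of the original one.

Later work gives bounds that are free of fan-in. The smallest published bases that we know are those of Razgon and Petke (2013). They compile a circuit of treewidth $k$ into a DNNF of size $O(n9^k)$, and a CNF of incidence treewidth $k$ with base 3. For and/or-gates that may fail, the usual clausal encoding can triple the width, so their theorem gives base 27. Lower bounds of the form $2^{\Omega(k)}$ are also known (Amarilli, Capelli, Monet, & Senellart, 2020), but they leave the base undetermined.

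We close this gap in three steps.

1. **A generalization of the jointree bound.** We let a component be given in an *additive form* instead of a table. Such a component needs to meet each of its inputs in some cluster, but not all of them in the same one. A cluster costs the product of the *weights* of its nodes. If only tables are used, we recover (1).

2. **Small weights for common components.** An and/or-gate has weight 4 if it cannot fail and 5 if it can. We also give weights for parity gates, threshold gates, and arbitrary descriptions with $s$ clauses. None depends on the fan-in.

3. **Matching lower bounds.** For each of these classes, with weight $\lambda$, we construct systems whose consequences need size $n\lambda^k/k^{O(1)}$. The bound holds for every DNNF, however it is computed, and uses no complexity assumption.

The exponential gain comes from components in additive form. For components given only as tables we do not lower the base 2 in (1), and we show that it cannot be lowered.

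Section 2 fixes the terminology. Section 3 introduces additive forms and the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses related work. The hard systems are described in Appendix A, and all proofs are collected in Appendix B.

## 2. Systems and Their Diagnoses

### 2.1 Structured System Descriptions

We work in the framework of Darwiche (1998).

**Definition 1 (Structured System Description)** *A structured system description is a tuple $(\mathbf P,\mathbf A,\mathcal G,\Delta)$. Here $\mathbf P$ and $\mathbf A$ are disjoint sets of atoms, and $\mathcal G$ is a directed acyclic graph on $\mathbf P$. Each node $P$ has a description $\Delta_P$ that mentions only $P$, its parents, and atoms of $\mathbf A$. Every instantiation of the parents and of $\mathbf A$ is consistent with $\Delta_P$, and no atom of $\mathbf A$ occurs in two descriptions.*

The atoms of $\mathbf A$ are the *assumables*. We identify a component with its output $P$. Its parents are its *inputs*, and the output and inputs together are its *ports*. We write $n=|\mathbf P|$.

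An *observation* $\phi$ instantiates a set $\mathbf E\subseteq\mathbf P$. A *diagnosis* is an $\mathbf A$-instantiation consistent with $\phi$ and all descriptions. Its *faults* are the assumables that it makes false, and its *cardinality* is their number. A *consequence* of $\phi$ is a sentence over $\mathbf A$ whose models are exactly the diagnoses.

A DNNF is a rooted directed acyclic graph of and-nodes, or-nodes, literals and constants, in which no two children of an and-node mention a common atom. Its *size* is its number of nodes and edges.

### 2.2 Classes of Components

A *gate* has a designated literal on each port. A gate of *threshold* $t\ge1$ behaves normally when its output literal is true exactly if at least $t$ input literals are true. Threshold 1 thus covers and, or, nand, nor, buffers and inverters. A *parity* gate behaves normally when its output literal is the sum of its input literals modulo 2.

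The description of an *infallible* gate asserts normal behavior. A *fallible* gate has one assumable $ok$, and its description says that $ok$ implies normal behavior. This is the usual model of Reiter (1987).

We study three classes of systems, with no bound on fan-in or fan-out. The integers $t,s\ge1$ are fixed. In the first two classes the roots of $\mathcal G$ have empty descriptions.

| Class | Components | Base $\lambda$ |
|---|---|---|
| $\mathrm{Thr}(t)$ | fallible gates of threshold at most $t$ | $(t+1)^2+1$ |
| $\mathrm{Par}$ | fallible gates of threshold 1 and fallible parity gates | $8$ |
| $\mathrm{Cl}(s)$ | any descriptions consisting of at most $s$ clauses | $3^s+1$ |

### 2.3 Cluster Trees

**Definition 2 (Cluster Tree)** *A cluster tree for $\mathcal G$ is a tree of subsets of $\mathbf P$, called clusters, such that the clusters containing any given node form a nonempty subtree, and the two ends of every arc lie in a common cluster. Its width is the largest cluster size minus one.*

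This is a tree decomposition of the undirected graph underlying $\mathcal G$, and the least possible width is the *treewidth* of $\mathcal G$. A *jointree* is a cluster tree in which the ports of each component lie in a common cluster. For example, a single gate with $r$ root inputs has a cluster tree of width 1, whereas each of its jointrees has width $r$.

## 3. Computing Consequences from Additive Forms

### 3.1 Additive Forms

The inputs of a component may now be spread over the tree. We therefore need a description that can be checked one input at a time, in any order.

**Definition 3 (Additive Form)** *An additive form of a component $P$ is a finite set of cases, at least one for each output value. A case $c$ consists of:*

- *an output value $y_c$;*
- *a monoid $M_c$, either $\mathbb N^d$ with $d\ge0$ or $\mathbb Z_2$, and a target $b_c\in M_c$;*
- *a set of shares $Z_{c,I,v}\subseteq M_c$ for each input $I$ and value $v$;*
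- *a DNNF $\eta_{c,a}$ over the assumables of $P$ for each summand $a$ of $b_c$.*

*For every instantiation $x$ of the ports, $\Delta_P$ conditioned on $x$ must be equivalent to the disjunction of those $\eta_{c,a}$ for which $y_c=x_P$ and $a+\sum_I z_I=b_c$ for some choice of shares $z_I\in Z_{c,I,x_I}$.*

Consider a fallible or-gate. If its output is true, one unit must be supplied, either by a true input or by the fault $\neg ok$. If its output is false, then either all inputs are false or the gate is faulty. This gives three cases, with targets 1, 0 and 0.

A component not given in additive form is *tabulated*. For each instantiation of its ports we are then given a DNNF equivalent to the conditioned description, as in (1). For uniformity, we give a tabulated component one case per output value, with the monoid $\{0\}$. Once $\phi$ is known, we discard every case whose output value contradicts it.

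**Definition 4 (Weight)** *A split of $P$ is a tuple $(c,a_1,a_2,a_3)$, where $c$ is a case of $P$ and $a_1+a_2+a_3=b_c$. The weight $\lambda(P)$ is the number of splits, and $\sigma(P)$ is the number of splits with $a_2=0$.*

The fallible or-gate has weight $3+1+1=5$. A tabulated component has weight 2, or 1 if it is observed.

**Theorem 1 (Weights)** *The following components have additive forms within the stated bounds. For fixed $t$ and $s$, the forms can be built in linear time, and their sentences $\eta_{c,a}$ have total size $O(1+r)$ when the component has $r$ assumables.*

| Component | $\lambda(P)\le$ | $\sigma(P)\le$ |
|---|---|---|
| infallible gate of threshold $t$ | $(t+1)^2$ | $2t+1$ |
| fallible gate of threshold $t$ | $(t+1)^2+1$ | $2t+2$ |
| fallible parity gate | $8$ | $4$ |
| at most $s$ clauses | $3^s+1$ | $2^s+1$ |

### 3.2 Combining Partial Consequences

We break each component $P$ into *items*. An item has a *scope*, which is a set of nodes. Given a case $c(Q)$ for each node $Q$ in the scope, and a share $z\in M_{c(P)}$, it also has a *label*.

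- An additive component has one item for each input $I$, with scope $\{I,P\}$. Its label is *true* if $z\in Z_{c(P),I,y_{c(I)}}$ and *false* otherwise.
- An additive component has one further item, with scope $\{P\}$ and label $\eta_{c(P),z}$.
- A tabulated component has a single item, whose scope is its ports. Its label is the table entry for the values $y_{c(Q)}$.

For a set $S$ of items, let $V(S)$ be the union of their scopes. The *boundary* $\partial S$ consists of the nodes of $V(S)$ that are also in the scope of an item outside $S$. A *boundary state* $\theta$ gives each $P\in\partial S$ a case and a summand $a_P$ of the target of that case.

**Definition 5 (Partial Consequence)** *A realization of $(S,\theta)$ chooses a case for each node of $V(S)$, in agreement with $\theta$, and a share for each item of $S$. For every $P\in V(S)$, the shares of the items of $P$ in $S$ must add up to $a_P$ if $P\in\partial S$, and to $b_{c(P)}$ otherwise. The sentence $F_S(\theta)$ is the disjunction, over all realizations, of the conjunction of the labels.*

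Now let $S_1,S_2,S_3$ partition the items, and put $S=S_1\cup S_2$. A *joint split* $\tau$ gives each $P\in\partial S_1\cup\partial S_2$ a split $(c,a_1,a_2,a_3)$ in which $a_i=0$ whenever $P\notin V(S_i)$. It induces boundary states $\tau_1$, $\tau_2$ and $\tau_0$ of $S_1$, $S_2$ and $S$. These keep the cases and use the summands $a_1$, $a_2$ and $a_1+a_2$, respectively.

**Theorem 2 (Combination)** *For every boundary state $\theta$ of $S$,*

$$F_S(\theta)\equiv\bigvee_{\tau:\ \tau_0=\theta}F_{S_1}(\tau_1)\wedge F_{S_2}(\tau_2).$$

### 3.3 Computing System Consequences

The algorithm takes a rooted cluster tree in which the ports of each *tabulated* component lie in a common cluster. Each item is assigned to a cluster containing its scope. An *array* for $S$ stores a DNNF node for $F_S(\theta)$ for each boundary state $\theta$. To *merge* two arrays is to apply Theorem 2, creating one and-node per joint split.

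SUBTREE$(\mathcal C)$:

1. Start with the array for the empty set, whose only entry is *true*.
2. For each child $\mathcal D$ of $\mathcal C$, merge the current array with SUBTREE$(\mathcal D)$.
3. For each item $e$ assigned to $\mathcal C$, build the array for $\{e\}$ from Definition 5, and merge the current array with it.
4. Return the current array.

At the root, the boundary is empty. The single entry of the returned array is the output.

## 4. The Size of Consequences

### 4.1 Upper Bounds

Let $m_{\mathcal C}$ be the number of children of $\mathcal C$ plus the number of items assigned to it. Let $L$ be the total size of the given table entries and sentences $\eta_{c,a}$.

**Theorem 3 (Weighted Cluster Bound)** *The algorithm returns a consequence of $\phi$ in DNNF, of size*

$$O\Big(L+\sum_{\mathcal C}m_{\mathcal C}\prod_{P\in\mathcal C}\lambda(P)\Big).$$

*Apart from reading the input, its running time obeys the same bound with an extra factor $|\mathcal C|+1$ in each summand.*

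If all components are tabulated, the tree is a jointree and the product equals $2^{|\mathcal C\setminus\mathbf E|}$. Darwiche's analysis takes $m_{\mathcal C}$ to be constant and the tables as precomputed, so (1) is this special case. Observations continue to help in general, since they remove cases. For example, an observed fallible or-gate has weight 3 or 2.

**Theorem 4 (Upper Bound)** *Fix one of the classes $\mathrm{Thr}(t)$, $\mathrm{Par}$ and $\mathrm{Cl}(s)$, with base $\lambda$. Given a system in the class, an observation, and a cluster tree of width $k$, one can compute a consequence in DNNF of size*

$$O(n\lambda^k+|\mathbf A|).$$

*The time is $O((k+1)n\lambda^k)$ plus a term linear in the input.*

In the two classes of gates, $|\mathbf A|\le n$. For tree structures we have $k\le1$, so the consequence has linear size however large the fan-in is.

### 4.2 Matching Lower Bounds

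One might hope to do better by abandoning the cluster tree, or by representing only the preferred diagnoses. In the worst case, neither saves more than a factor polynomial in $k$.

**Theorem 5 (Lower Bound)** *Fix one of the classes $\mathrm{Thr}(t)$, $\mathrm{Par}$ and $\mathrm{Cl}(s)$, with base $\lambda$. There is a constant $\kappa$ such that, for all $k\ge\kappa$ and $n\ge k^\kappa$, some system in the class and some observation have the following properties:*

1. *The structure has at most $n$ nodes and treewidth at most $k$.*
2. *Every DNNF over $\mathbf A$ whose minimum-cardinality models are exactly the minimum-cardinality diagnoses has size at least $n\lambda^k/k^\kappa$.*

*The same statement holds with $\lambda=2$ for systems in $\mathrm{Thr}(1)$ that have a jointree of width at most $k$.*

In particular, the bound applies to every consequence in DNNF.

### 4.3 Ordinary Circuits

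The results also apply to compilation outside diagnosis. The treewidth of a circuit is that of its undirected wiring graph, and we count the inputs among its nodes. The incidence graph of a CNF joins each clause to the atoms that it contains.

**Corollary 1 (Circuits and CNFs)**

1. *Every circuit of and-, or- and not-gates with $n$ nodes, arbitrary fan-in, and treewidth $k$ has an equivalent DNNF of size $O(n4^k)$.*
2. *For some constant $\kappa$ and all $k\ge\kappa$ and $n\ge k^\kappa$, some such circuit with at most $n$ nodes and treewidth at most $k$ requires DNNF size at least $n4^k/k^\kappa$.*
3. *In the same range, some CNF whose incidence graph has at most $n$ vertices and treewidth at most $k$ requires DNNF size at least $n3^k/k^\kappa$.*

Of the two bases of Razgon and Petke, then, 9 can be lowered to 4 and no further, while 3 was already optimal.

## 5. Conclusion and Related Work

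We have extended the jointree bound to components whose inputs are spread over a cluster tree. For three classes of systems, this gives the worst-case size of a consequence up to a factor polynomial in the treewidth. The work relates to earlier results as follows.

- **Wide components.** Evaluating an associative gate piecewise is familiar from causal independence in Bayesian networks (Zhang & Poole, 1996; Rish & Dechter, 1998). Keeping partial counts in a tree decomposition is also standard (Telle & Proskurowski, 1997). Keeping an output bit and two partial results per gate would give base 8, so for parity gates our contribution is the lower bound. The bases 4 and 5 come from recording only what each output value needs in order to be justified.

- **Compilation.** Besides Razgon and Petke (2013), the closest upper bounds are those of Amarilli et al. (2020) and Capelli, Choi, Mengel, Muñoz, and Van den Broeck (2026). Parity and cardinality constraints are treated by de Colnet, Szeider, and Zhang (2024). These three works produce deterministic forms, which support counting. Ours are not deterministic.

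- **Lower bounds.** Exchanging parts of optimal proof trees goes back to Jerrum and Snir (1982). Related arguments were given for DNNF by Bova, Capelli, Mengel, and Slivovsky (2016). Komarath, Pandey, and Rahul (2020) used proof trees to find the exact treewidth exponent of monotone circuits for homomorphism polynomials, which is the analogue of our case $\lambda=2$. Fixing letter frequencies to turn inequalities into equalities is a device from tensor degeneration (Strassen, 1991). Grid-shaped instances are common in conditional lower bounds for treewidth (Lokshtanov, Marx, & Saurabh, 2011). Our construction joins three grids so that a DNNF must pay for a three-way split of each gate.

The lower bounds concern representation in DNNF, and they do not bound the time of arbitrary diagnosis algorithms. For instance, the models of a CNF can be counted with base 2 in the incidence treewidth by using subtraction (Slivovsky & Szeider, 2020). Like (1), our time bounds take the tree as given.

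## Appendix A. The Hard Systems

### A.1 Test Components

A *test component* has three equal groups of inputs. We write an instantiation of its ports as a tuple $(y;p_1,p_2,p_3)$, where $y$ is the output and $p_a$ describes group $a$. Each test component comes with a set $\Lambda$ of such tuples, called *rows*. In this appendix $\lambda=|\Lambda|$.

1. **Fallible gate of threshold $t$.** Each group has $t$ inputs, and $p_a\in\{0,\dots,t\}$ means that exactly the first $p_a$ are true. The rows are the tuples with $y=1$ and $\sum p_a=t$, those with $y=0$ and $\sum p_a=t-1$, and $(0;t,t,t)$. Here $\lambda=(t+1)^2+1$.

2. **Fallible parity gate.** Each group has one input. The rows are the eight tuples with $y=p_1\oplus p_2\oplus p_3$.

3. **The clauses $P\supset I_{1,j}\vee I_{2,j}\vee I_{3,j}$ for $j=1,\dots,s$.** Here $p_a\in\{0,1\}^s$. The rows are the tuples with $y=1$ and $p_1+p_2+p_3=(1,\dots,1)$, and the all-zero tuple. Thus $\lambda=3^s+1$.

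4. **Infallible or-gate.** It has the four rows of type 3 with $s=1$.

5. **A single clause.** This is type 3 with $s=1$, without the all-zero row. Thus $\lambda=3$.

6. **A root with empty description.** The groups are empty, and the two rows are $y=0$ and $y=1$.

In every case, $\Lambda$ is invariant under permuting the groups. Moreover, $y$ and any two of $p_1,p_2,p_3$ determine a row.

A tuple is a *violation* if it falsifies the description when all assumables are true. The only row that is a violation is $(0;t,t,t)$ in type 1.

A *letter* is a pair $(y,p_1)$ taken from a row. The $a$-th *word* of a sequence of tuples is its sequence of pairs $(y,p_a)$. A sequence is *tight* if all its tuples are rows. Hence any two words of a tight sequence determine the third.

**Lemma 1 (Rigidity)** *Let $X_0$ be a tight sequence. Let $X$ be a sequence whose $a$-th word is a permutation of the $a$-th word of $X_0$, for $a=1,2,3$. Then $X$ has at least as many violations as $X_0$, with equality if and only if $X$ is tight.*

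### A.2 Three Arms around a Layer

Let $m$ be a positive multiple of $\lambda$, and let $X^*$ be a sequence containing each row $m/\lambda$ times. By symmetry, its three words have the same letter counts. Let $W$ be the set of all words with these counts. Let $R$ be the set of tight sequences whose three words lie in $W$.

The set $R$ contains all permutations of $X^*$. Their number is the largest of at most $(m+1)^\lambda$ multinomial coefficients that sum to $\lambda^m$. Therefore

$$|R|\ge\lambda^m/(m+1)^\lambda.\tag{2}$$

Put $h=\lceil\log_2|R|\rceil$. For each letter $\gamma$, fix a row $\rho(\gamma)$ that begins with $\gamma$.

**Layers.** A *layer* is a list of $m$ test components, each with its own unobserved roots as inputs. There is a central layer $L_0$. Each of three *arms* $a=1,2,3$ has layers $L_{a,1},\dots,L_{a,2h-1}$, and we set $L_{a,0}=L_0$.

**Stages.** Arm $a$ has $2h$ *stages*. The *inner* layer of stage $j$ is $L_{a,j-1}$. Its *outer* layer is $L_{a,j}$, except that the last stage has none. A stage controls groups 2 and 3 of its outer layer. It controls group 1 of its inner layer, or group $a$ if that layer is $L_0$. Thus every group is controlled by exactly one stage.

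**Boxes.** A stage is a list of $m$ *boxes*. Two consecutive boxes share new unobserved roots, which encode a vector of letter counts in binary and one *free bit*. The *wires* of box $i$ are:

- the $i$-th test components of the inner and outer layers;
- those inputs of these components that the stage controls;
- the roots shared with boxes $i-1$ and $i+1$.

A *setting* of box $i$ consists of a letter $\gamma$, a vector $v$ of letter counts with sum $i-1$, and values for its free bits. Write $v+\gamma$ for $v$ with the count of $\gamma$ increased by one. For $i=m$ we require that $v+\gamma$ be the count vector of $W$.

A setting prescribes the values of the wires as follows. Let $\rho(\gamma)=(y;p_1,p_2,p_3)$. The test components have value $y$, the controlled inner group has value $p_1$, and the outer groups have values $p_2$ and $p_3$. The count vector shared with the preceding box is $v$, and the one shared with the following box is $v+\gamma$. The free bits have their chosen values. Different settings prescribe different instantiations.

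**Probes.** For each box and each instantiation $\beta$ of its wires, add a *probe* $Q$, observed to be false. A probe is a fallible and-gate whose input literals are those of $\beta$. In types 3 and 5 we use the single clause $ok\wedge\beta\supset Q$ instead. Either way, the probe imposes the condition $\beta\supset\neg ok$.

If $\beta$ is prescribed by a setting, we call the assumable of its probe the *marker* of that setting. Otherwise we use $N+1$ separate copies of the probe, where $N$ is the number of boxes plus the number of test components.

**Scenarios.** A *scenario* is a sequence $X\in R$ together with values of all free bits. It gives each box a setting, by letting every stage of arm $a$ spell the $a$-th word of $X$. The diagnosis of a scenario has as faults the markers of these settings and the assumables of the violated test components.

**Lemma 2 (Hard System)** *For a fixed test component, this system has $m^{O(1)}$ nodes and a cluster tree of width $m+O(\log m)$. In type 6 this tree is a jointree. The minimum-cardinality diagnoses are exactly the diagnoses of the scenarios.*

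## Appendix B. Proofs

### Proof of Theorem 1

For gates, values refer to the designated literals. Every $\eta_{c,a}$ that is not mentioned is *false*.

**Threshold gates.** A fallible gate has three cases over $\mathbb N$:

| Output | Target | Shares of a true input | Shares of a false input | Sentences |
|---|---|---|---|---|
| 1 | $t$ | $\{0,1\}$ | $\{0\}$ | $\eta_{c,0}=\mathit{true}$, $\eta_{c,t}=\neg ok$ |
| 0 | $t-1$ | $\{1\}$ | $\{0\}$ | $\eta_{c,a}=\mathit{true}$ for all $a$ |
| 0 | $0$ | $\{0\}$ | $\{0\}$ | $\eta_{c,0}=\neg ok$ |

The first case holds exactly when at least $t$ inputs are true or the gate is faulty. The second holds exactly when fewer than $t$ inputs are true. The third holds exactly when the gate is faulty.

A target $b\in\mathbb N$ is an ordered sum of three terms in $\binom{b+2}{2}$ ways, and of two terms in $b+1$ ways. This gives

$$\lambda(P)\le\binom{t+2}{2}+\binom{t+1}{2}+1=(t+1)^2+1,\qquad \sigma(P)\le2t+2.$$

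For an infallible gate, replace $\neg ok$ by *false* and delete the third case.

**Parity gates.** For each output $y$ use one case over $\mathbb Z_2$ with target $y$. The only share of an input is its value. Take $\eta_{c,0}=\mathit{true}$ and $\eta_{c,1}=\neg ok$. Each case has four splits, two of them with $a_2=0$.

**Clauses.** Delete tautologies. Every remaining clause mentions $P$, since otherwise some instantiation of the inputs and assumables would falsify it, contrary to Definition 1. Let $s_y$ be the number of clauses not satisfied by the output value $y$. Then $s_0+s_1\le s$.

For output $y$, use one case over $\mathbb N^{s_y}$ with the all-ones target. Identify 0/1-vectors with sets of these clauses. An input with value $v$ may contribute any set of clauses that this value satisfies. Let $\eta_{c,a}$ say that every clause in $a$ is satisfied by an assumable. The target can be reached exactly when every clause has a true literal.

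The sentence $\eta_{c,a}$ has an ordered decision diagram of width at most $2^s$, which records the clauses satisfied so far. This is a DNNF of size $O(1+r)$. Finally, $3^{s_0}+3^{s_1}\le3^s+1$ and $2^{s_0}+2^{s_1}\le2^s+1$. $\square$

### Proof of Theorem 2

The set $B=\partial S_1\cup\partial S_2$ consists of the nodes that lie in at least two of $V(S_1)$, $V(S_2)$ and $V(S_3)$. In particular, $\partial S\subseteq B$.

Take a realization of $(S,\theta)$. For $P\in B$ and $i=1,2$, let $a_i$ be the sum of the shares of the items of $P$ in $S_i$. If $P\in V(S_3)$, then $a_1+a_2$ is the summand given by $\theta$, and we let $a_3$ complete it to the target. Otherwise $a_1+a_2$ is the target, and we let $a_3=0$. This defines a joint split $\tau$ with $\tau_0=\theta$. The realization restricts to realizations of $(S_1,\tau_1)$ and $(S_2,\tau_2)$.

Conversely, take a joint split with $\tau_0=\theta$, and realizations of $(S_1,\tau_1)$ and $(S_2,\tau_2)$. They choose the same cases on $V(S_1)\cap V(S_2)$, because this set lies in both boundaries. For $P\in B$, the shares of $P$ in $S$ add up to $a_1+a_2$. This is the summand of $\theta$ if $P\in\partial S$. Otherwise $a_3=0$, so it is the target. A node of $V(S)\setminus B$ occurs in only one of $V(S_1)$ and $V(S_2)$, where its target is already met. The union is therefore a realization of $(S,\theta)$.

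Both directions preserve the labels. $\square$

### Proof of Theorem 3

**Soundness.** By Theorem 2, the output is equivalent to $F_S$ for the set $S$ of all items. Group its realizations by the instantiation $x_P=y_{c(P)}$, which ranges over the extensions of $\phi$. For fixed $x$, the choices for different components are independent, since a label depends on the case of an input only through its value. By Definition 3, the disjunction over these choices is the conjunction of all descriptions conditioned on $x$. The disjunction over $x$ is thus a consequence.

**Decomposability.** The assumables of a component occur in the labels of only one item. Every new and-node joins two disjoint sets of items.

**Complexity.** Each set of items handled at $\mathcal C$ consists of all items below some children of $\mathcal C$, together with some items assigned to $\mathcal C$. By the subtree condition in Definition 2, its boundary lies in $\mathcal C$. A merge at $\mathcal C$ therefore has at most $\prod_{P\in\mathcal C}\lambda(P)$ joint splits and at most $\prod_{P\in\mathcal C}\sigma(P)$ boundary states. Each adds a constant number of nodes and edges.

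The array for one item is built by listing the cases on its scope and its share. The number of these choices is at most the product of the weights on the scope. There are $m_{\mathcal C}$ merges at $\mathcal C$, which gives the size bound.

Boundaries are maintained by counting, for each node of the cluster, the processed items whose scope contains it. Joint splits form a Cartesian product over nodes. Each can be generated, and its three array positions computed, in $O(|\mathcal C|+1)$ time. $\square$

### Proof of Theorem 4

Use the forms of Theorem 1, and tabulate the roots that have empty descriptions. Then $L=O(n+|\mathbf A|)$ and $\lambda(P)\le\lambda$ for every node. Also $\sigma(P)\le\sigma$ for a constant $\sigma<\lambda$.

Contract every cluster that is contained in a neighbor, so that at most $n$ clusters remain. Step 2 of the algorithm then performs fewer than $n$ merges in total, each of size $O(\lambda^{k+1})$.

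A graph of treewidth at most $k$ has at most $kn$ edges, so there are at most $(k+1)n$ items. In step 3, take $S_2=\{e\}$. The scope of $e$ has at most two nodes, and $a_2=0$ at every other node. The merge thus has size $O(\lambda^2\sigma^{k+1})$.

Since $\sigma<\lambda$, we have $(k+1)\sigma^k=O(\lambda^k)$, and the size bound follows. The time bound follows as in Theorem 3. $\square$

### Proof of Lemma 1

Consider type 1, and let $d$ be the number of rows $(0;t,t,t)$ in $X_0$. The letter $(0,t)$ occurs in no other row, so it occurs exactly $d$ times in each word of $X$. Any tuple containing it is a violation. Hence $X$ has at least $d$ violations, and exactly $d$ if it is tight.

Suppose that $X$ has exactly $d$ violations. The letter $(0,t)$ must then occupy the same positions in all three words, and no other position is a violation. Among the other positions, $\sum p_a\ge t$ where $y=1$, and $\sum p_a\le t-1$ where $y=0$.

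For either value of $y$, the letter counts determine both the number of these positions and the total of $\sum p_a$ over them. These numbers are thus the same as in $X_0$, where all the inequalities are equalities. So they are all equalities in $X$, and $X$ is tight.

In the other types, rows are never violations, so we must show that a sequence $X$ without violations is tight. In types 2 and 6 this is immediate. In types 3, 4 and 5, every position with $y=0$ is all zero, since no other letter has $y=0$. Every position with $y=1$ has $p_1+p_2+p_3\ge(1,\dots,1)$. Comparing totals with $X_0$ gives equality. $\square$

### Proof of Lemma 2

**Size.** Since $h=O(m)$, we have $N=O(m^2)$. Each box has $O(\log m)$ wires and hence $m^{O(1)}$ probes. The structure is acyclic, since arcs lead only from roots to test components, and from these two kinds of nodes to probes.

**Width.** Start with the cluster $L_0$. Attach a path for each arm that visits its boxes stage by stage. The cluster for box $i$ of a stage contains:

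- components $i,\dots,m$ of the inner layer;
- components $1,\dots,i$ of the outer layer;
- the remaining wires of the box.

For each probe, attach a leaf cluster consisting of its ports to the cluster of its box. Every arc is covered, and every node occupies a subtree. The clusters have size $m+O(\log m)$. In type 6 only probes have inputs, so the tree is a jointree.

**Diagnoses.** An instantiation of all wires forces certain fallible components to be faulty. It is admissible if it violates no component that lacks an assumable. The minimum-cardinality diagnoses are the smallest fault sets forced by admissible instantiations.

A scenario makes every layer tight, so it is admissible and forces at most $N$ faults. An instantiation that leaves some box without a setting forces more than $N$. We may therefore assume that every box has a setting. Exactly one marker per box is then forced, and the shared counts ensure that every stage spells a word of $W$.

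The words of $L_0$ are now permutations of those of $X^*$. Consider a layer between two stages, of which the one nearer the center spells $z$ and the other spells $z'$. Its second and third words are those of the tight sequence $\rho(z)$, obtained by applying $\rho$ to each letter. Its first word is $z'$, a permutation of $z$. The number of violations in $\rho(z)$ is the same for all $z\in W$.

By Lemma 1, each layer thus has a fixed lower bound on its number of violations, attained exactly when it is tight. Scenarios attain all these bounds together. Conversely, suppose that all layers are tight. Then $L_0$ carries a sequence of $R$. Also $z'=z$ at every other layer, because two words of a tight sequence determine the third. The instantiation therefore comes from a scenario. $\square$

### Proof of Theorem 5

Use the test component of type 1, 2 or 3 for the three classes, and type 6 for the last statement. The argument works for all six types.

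Take $q$ disjoint copies of the system of Appendix A. Let $\Omega$ be the set of $q$-tuples of scenarios. By Lemma 2, its elements correspond to the minimum-cardinality diagnoses. Let $D$ be a DNNF with exactly these minimum-cardinality models. We show that $D$ has size at least $q|R|$.

**Proof trees.** Eliminate the constants of $D$, and replace each and-node with $d$ children by $d-1$ binary and-nodes. The number of and-nodes is now at most the original size.

A *proof tree* starts at the root and takes one child of each or-node and both children of each and-node. An instantiation satisfies $D$ exactly when it satisfies all leaves of some proof tree. By decomposability, the leaves of a proof tree have distinct atoms, and no node occurs in it twice.

The *faults* of a proof tree are the atoms of its negative leaves. Making exactly these atoms false gives a model of $D$. For each $\omega\in\Omega$, fix a proof tree $T_\omega$ satisfied by the diagnosis of $\omega$. By minimality, the faults of $T_\omega$ are exactly those of this diagnosis.

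For an and-node $g$, let $\Omega_g$ be the set of those $\omega$ for which $T_\omega$ contains $g$. Such a tree has three parts: the two subtrees below $g$, and the remainder. We regard the parts as three *colors*, and give each box the color of the part containing its faulty marker.

**Exchange.** Let $\omega,\omega'\in\Omega_g$, and fix a color. Swapping the parts of that color between $T_\omega$ and $T_{\omega'}$ gives two proof trees. Their numbers of faults add up to twice the minimum, so each has the minimum number. Each therefore belongs to an element of $\Omega$ and has exactly one faulty marker per box. It follows that the same boxes have this color in $T_\omega$ and in $T_{\omega'}$.

The coloring thus depends only on $g$, and we have the following property.

> $(*)$ For all $\omega,\omega'\in\Omega_g$ and every color, some element of $\Omega$ has the settings of $\omega'$ on the boxes of that color, and the settings of $\omega$ on all other boxes.

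**Two kinds of rare nodes.** Fix one copy of the system. Call $g$ *rare* for this copy if the projection of $\Omega_g$ onto the copy contains at most a fraction $1/|R|$ of its scenarios. Call a stage *pure* if all its boxes have the same color, and *mixed* otherwise. A color *owns* an arm if all pure stages of the arm have that color.

*(a) If at least $h$ stages are mixed, then $g$ is rare.* A mixed stage has two consecutive boxes of different colors. By $(*)$, their shared free bit is constant on $\Omega_g$. Fixing $h$ free bits leaves a fraction $2^{-h}\le1/|R|$ of the scenarios.

*(b) If fewer than $h$ stages are mixed and no color owns two arms, then $g$ is rare.* Every arm has a pure stage, and the settings of any one stage determine the word of its arm. An arm without an owner has pure stages of two different colors. By $(*)$, its word is constant on $\Omega_g$.

Now consider an arm with an owner, and apply $(*)$ to the owning color. Each of the other two arms has a pure stage of a different color. The resulting scenario thus takes the word of this arm from $\omega'$ and the other two words from $\omega$. Two words of a tight sequence determine the third, so $\omega$ and $\omega'$ have the same word on this arm.

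All three words are therefore constant on $\Omega_g$. This fixes the element of $R$, so $g$ is rare.

**Every $T_\omega$ contains a rare node for every copy.** Fix a copy. Call a node of $T_\omega$ *heavy* if there are two arms, each with more than $h$ stages whose faulty markers all lie below that node. The root is heavy and the leaves are not. Choose a heavy node $g$ with no heavy child. It must be an and-node.

If at least $h$ stages are mixed at $g$, then (a) applies. Otherwise each arm has more than $h$ pure stages. A child of $g$ whose color owned two arms would then be heavy, so neither child does. The two arms that make $g$ heavy each have a pure stage below $g$, so the third color owns neither of them. No color owns two arms, and (b) applies.

**Counting.** Suppose that $g$ is rare for $j_g$ copies. Since $\Omega_g$ is contained in the product of its projections, $|\Omega_g|/|\Omega|\le|R|^{-j_g}$. As $|R|\ge2$, we have $j|R|^{-j}\le1/|R|$ for all integers $j\ge0$. Averaging over $\omega$ gives

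$$q\ \le\ \sum_g j_g\,\frac{|\Omega_g|}{|\Omega|}\ \le\ \frac{\text{number of and-nodes}}{|R|}.$$

Hence $D$ has size at least $q|R|$.

**Parameters.** For large $k$, Lemma 2 lets us choose a multiple $m=k-O(\log k)$ of $\lambda$ for which the width is at most $k$. Taking disjoint copies does not increase the width. One copy has $n_0=k^{O(1)}$ nodes. For $n\ge n_0$, take $q=\lfloor n/n_0\rfloor\ge n/(2n_0)$. By (2), $q|R|\ge n\lambda^k/k^{O(1)}$. $\square$

### Proof of Corollary 1

1. Regard every gate as infallible and observe the output to be true. Make each circuit input a tabulated root $P$ with description $P\equiv A_P$, for a new assumable $A_P$. The consequence is then the function of the circuit, written in the atoms $A_P$. The proof of Theorem 4 applies with $\lambda=4$ and $\sigma=3$.

2. Take the hard system of type 4. Form a circuit whose inputs are its roots and assumables. Keep the test gates, replace each probe by an or-gate computing the clause $\neg ok\vee\neg\beta$, and feed all these or-gates into one and-gate.

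   The wiring graph arises from the system structure by adding pendant vertices, adding one more vertex, and subdividing edges with not-gates. The treewidth grows by at most a constant, and the number of nodes by a factor $O(\log k)$.

   Quantifying the roots existentially gives the consequence. In a DNNF this is done by replacing their literals with *true* (Darwiche, 2001), which does not increase the size. The proof of Theorem 5, with $\lambda=4$, gives the bound.

3. Take the hard system of type 5, and also observe every test component to be true. All scenarios satisfy this observation, so the minimum-cardinality diagnoses are unchanged. Substituting the observed values turns the description into a CNF with at most one clause per test component or probe. Its incidence graph is a subgraph of the undirected system structure, with a pendant assumable at each remaining probe. Quantify the roots as in part 2, and apply the proof of Theorem 5 with $\lambda=3$. $\square$
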